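# Variance Estimation for Weak Signals in Penalized Model Selection: Minimax Rate and Constant under Orthogonal Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi and Qu (2017) observed that the sandwich formula understates the variance of a penalized estimator when signals are weak, and left better variance estimation as an open problem. We determine how much improvement is possible in the setting of their theory: an orthogonal design, Gaussian errors of known variance, and a nonrandom tuning parameter. Let the selection threshold be $t\ge1$ standard errors. For the Lasso and the adaptive Lasso, we find the minimax error for estimating the variance of any linear combination of the $p$ fitted coefficients, up to constants when $t\gtrsim\sqrt{\log p}$. For equal weights the error is then of order $p^{-1/4}(\log p)^{-5/2}$, in units of the least-square variance. For equal weights we also obtain the exact asymptotic constant for the shortest equal-tailed fixed-length confidence interval, when $t/\sqrt{\log p}$ tends to infinity or to zero. In the second case the constant oscillates with $p$. Parallel results hold for the variance of the selected model size.

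## 1. Introduction

Standard errors for the Lasso [20] and the adaptive Lasso [22] are usually obtained from a sandwich formula [12] or from the bootstrap [7]. Their justification treats the coefficients as fixed, so that each one is eventually either zero or far above the selection threshold. Shi and Qu [19] study the signals in between, which are selected with moderate probability. They note that the sandwich formula is too small for such signals and use least-square intervals for them instead. Their closing paragraph asks for a way to estimate the variance of the penalized estimator itself.

For a single coefficient there is little hope. In fixed dimension, neither the risk nor the distribution of a shrinkage estimator can be estimated with uniform consistency [15]. However, a main reason to care about weak signals is that many of them together can affect a prediction. The variance of a prediction pools many coordinates, and the fixed-dimensional results do not say how well it can be estimated. The same question arises for the variance of the number of selected variables, for which [2] give upper bounds.

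The closest methods come from deconvolution. Butucea and Comte [3] and Pensky [16] estimate linear functionals of a mixing density by spectral cutoff. Once our Lemma 1 is available, their theory suggests the exponent $1/4$. In this supersmooth case, the bounds in [16] concern Sobolev balls and agree only up to logarithms, and the lower bound requires a Fourier transform without zeros. Faridani [13] obtains polynomial rates for a related functional, the average power at a larger sample size, with an arbitrary mixing distribution. Polyanskiy and Wu [17] relate the minimax risk for separable functionals to a modulus of continuity, within constant factors. Exact constants in supersmooth deconvolution are known when bias dominates [4]. In our problem, bias and standard deviation have the same order.

In this paper we work under the orthogonal Gaussian model, with known error variance, nonrandom tuning, and a threshold of $t\ge1$ standard errors. The coefficients are unrestricted. We give finite-sample upper and lower bounds for every linear combination, which match up to constants when $t\gtrsim\sqrt{\log p}$. For equal weights and an equal-tailed interval criterion, we find the exact constant when $t/\sqrt{\log p}$ tends to infinity or zero, and we bracket it in between. To our knowledge, neither the rate nor the constant was known for this problem.

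Section 2 describes the model. Section 3 gives the estimator and the finite-sample theory, and Section 4 the exact constant. Section 5 examines existing methods, and Section 6 discusses the scope of the results. All proofs are in the Appendix.

## 2. Penalized estimators and their variance

Consider
$$\mathbf y=\mathbf X\boldsymbol\theta+\boldsymbol\varepsilon,\qquad \mathbf X^T\mathbf X=n\mathbf I_p,\qquad \boldsymbol\varepsilon\sim N(\mathbf 0,\sigma^2\mathbf I_n),$$
with $\sigma$ known. The standardized least-square estimators $Z_j=\sqrt n\,\hat\theta_{LS,j}/\sigma$ are independent $N(\mu_j,1)$ variables, where $\mu_j=\sqrt n\,\theta_j/\sigma$. They are sufficient, so we consider arbitrary, possibly randomized, functions of them.

We treat three statistics $g(Z_j)$, listed in Table 1. The first two are the standardized penalized estimators $\sqrt n\,\hat\theta_j/\sigma$. With the penalty scaled as in [19], the threshold is $t=\sqrt{n\lambda}/\sigma$ for the adaptive Lasso and $t=\sqrt n\lambda/\sigma$ for the Lasso. Throughout, $t$ is nonrandom and $t\geq1$.

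**Table 1.** *The three statistics and their constants.*

| Statistic | $g(x)$ | $m$ | $J$ |
|---|---|---|---|
| Adaptive Lasso | $(x-t^2/x)\,\mathbf 1\{\lvert x\rvert>t\}$ | $4$ | $-32/\sqrt\pi$ |
| Lasso | $\operatorname{sgn}(x)(\lvert x\rvert-t)_+$ | $4$ | $-8/\sqrt\pi$ |
| Selection indicator | $\mathbf 1\{\lvert x\rvert>t\}$ | $2$ | $2/\sqrt\pi$ |

Let $v(\mu)=\operatorname{Var}g(\mu+\xi)$, where $\xi\sim N(0,1)$. Given weights $w_1\ge\dots\ge w_p>0$, the target is
$$V_w=\sum_{j=1}^pw_jv(\mu_j).$$
For a penalized estimator and $w_j=a_j^2$, we have $\operatorname{Var}(\mathbf a^T\hat{\boldsymbol\theta})=\sigma^2V_w/n$. If $\|\mathbf a\|_2=1$, then $V_w$ is the ratio of this variance to the least-square variance.

For the selection indicator, $v=P_d(1-P_d)$, where $P_d$ is the detection probability by which [19] define weak signals. Then $\sum_jv(\mu_j)$ is the variance of the model size. It is also half the expected number of variables on which two independent replications disagree.

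## 3. Variance Estimation for Weak Signals

### 3.1. Structure of the Variance Function

Let $\phi$ be the standard normal density, and write $\hat f(\omega)=\int e^{-i\omega x}f(x)\,dx$. The following lemma splits $v$ into a part that has a bounded unbiased estimator and a remainder.

**Lemma 1.** *For each statistic in Table 1, $v=b*\phi+D$. Here $b=(g')^2\le4$ for the penalized estimators and $b=0$ for the indicator. The function $D$ is even, continuous and integrable, and*
$$\hat D(\omega)=e^{-\omega^2/4}h(\omega),\qquad |h(\omega)|\le C(1+|\omega|)^{-m}.$$
*For $\omega\ge1$,*
$$h(\omega)=J\omega^{-m}\{S(\omega)+O(\omega^{-1})\},\qquad S(\omega)=2\cos(t\omega)-2e^{-t^2}.\tag{3.1}$$
*The constants do not depend on $t\ge1$.*

Formula (A.1) gives $h$ explicitly. The observation noise damps frequency $\omega$ by $e^{-\omega^2/2}$, whereas $D$ is damped only by $e^{-\omega^2/4}$. Thus the variance involves features that would be directly visible only with twice the sample size.

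### 3.2. Finite Sample Theory

For $T\ge1$, define the spectral cutoff function
$$\psi_T(x)=\frac1\pi\int_0^Th(\omega)e^{\omega^2/4}\cos(\omega x)\,d\omega .$$
Put $\nu=(m+1)/2$ and
$$\Lambda(w)=\Bigg[\sum_{j=1}^p\Big\{\frac{w_j}{\log^\nu(ej)}\Big\}^{4/3}\Bigg]^{3/4},\qquad x_j=\Big\{\frac{w_j}{\Lambda(w)\log^\nu(ej)}\Big\}^{4/3}.$$
We use a different cutoff in each coordinate:
$$\widehat V_w=\sum_{j=1}^pw_j\{b(Z_j)+\psi_{T_j}(Z_j)\},\qquad T_j^2=\log(e/x_j).\tag{3.2}$$
The minimax root mean squared error is
$$R(w)=\inf_{\widetilde V}\sup_{\boldsymbol\mu\in\mathbb R^p}\{E(\widetilde V-V_w)^2\}^{1/2}.$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for each statistic in Table 1, every $p\ge1$, every $t\ge1$ and all weights $w_1\ge\dots\ge w_p>0$,*
$$c\max\Big\{\|w\|_2,\ e^{-5\sqrt{\log p}/t}\Lambda(w)\Big\}\le R(w)\le C\Lambda(w).$$
*The estimator (3.2) satisfies the upper bound. In particular, if $t\ge c_0\sqrt{\log p}$, then $R(w)\asymp\Lambda(w)$ with constants depending only on $c_0>0$.*

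When $t\ge c_0\sqrt{\log p}$, the difficulty of estimating $\operatorname{Var}(\mathbf a^T\hat{\boldsymbol\theta})$ is therefore measured by $\|\mathbf a\|_{8/3}^2$ with an explicit logarithmic weighting. For $w_j=1/p$, the rate is $p^{-1/4}(\log p)^{-5/2}$ for the two penalized estimators and $p^{-1/4}(\log p)^{-3/2}$ for the indicator.

If $\sum_jw_j=1$, then $w_1\le\|w\|_2$ and $\Lambda(w)\le w_1^{1/4}$. Hence, for any thresholds $t\ge1$, uniformly consistent estimation of $V_w$ is possible if and only if the largest weight tends to zero.

## 4. The Exact Constant

Now let $w_j=1/p$, and write $\bar V$ for the target. Fix $\alpha\in(0,1)$ and put $z=z_{\alpha/2}$. Let $L_p$ be the infimum of the numbers $L$ for which some estimator satisfies
$$\sup_{\boldsymbol\mu}P(\widetilde V-\bar V>L)\le\frac\alpha2,\qquad \sup_{\boldsymbol\mu}P(\widetilde V-\bar V<-L)\le\frac\alpha2.\tag{4.1}$$
Thus $L_p$ is the smallest half-length of an equal-tailed fixed-length confidence interval for $\bar V$. Controlling each tail separately allows a two-point bound to be exact, as it does in the Gaussian linear theory of [1, 9]. Define $K_p$ by
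$$L_p=K_p\,|J|\Big(\frac{z^2}{2p}\Big)^{1/4}(\log p)^{-(m+1)/2}.$$

**Theorem 2.** *Suppose $p\to\infty$, $t=t_p\ge1$ and $t/\sqrt{\log p}\to s_0\in[0,\infty]$. For each statistic in Table 1:*

*(a) if $s_0=\infty$, then $K_p\to1$;*

*(b) if $0<s_0<\infty$, then*
$$1-\operatorname{sech}^2(\pi s_0)\le\liminf K_p\le\limsup K_p\le1+\operatorname{sech}(\pi s_0);$$

*(c) if $s_0=0$, then $K_p=2\big|\cos(t\sqrt{\log p})-e^{-t^2}\big|+o(1)$.*

*The same conclusions hold if the suprema in (4.1) are restricted to $\max_j|\mu_j-t|\le(\log p)^{3/2}$.*

Part (a) covers the adaptive Lasso with fixed $\sigma$ and $\lambda=n^{-c}$, $1/2<c<1$. These are the polynomial rates that satisfy the tuning conditions of [19]. For them,
$$L_p\sim\frac{32}{\sqrt\pi}\Big(\frac{z_{\alpha/2}^2}{2p}\Big)^{1/4}(\log p)^{-5/2}.$$
The restricted parameter set then contains only coefficients with $\theta_j/\sqrt\lambda\to1$, which is the weak signal order in Lemma 1 of [19]. Signals of that order account for the whole difficulty.

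If $t\ge\sqrt{2\log p}$, parts (a) and (b) place every limit point of $K_p$ in $[0.999,1.024]$. For fixed $t$, part (c) shows that $K_p$ has no limit. The kinks or jumps of $g$ at $t$ and $-t$ interfere, and along a subsequence of dimensions the leading term cancels.

## 5. Comparison with Existing Methods

Consider the adaptive Lasso. In standardized units, the sandwich formula estimates $v(\mu_j)$ by $(1-t^2/Z_j^2)_+^2$. The bias-corrected version in the simulations of [19], applied to the selected variables, uses $(1+t^2/Z_j^2)^{-2}\mathbf 1\{|Z_j|>t\}$. The parametric bootstrap centered at the least-square fit uses $v(Z_j)$.

**Proposition 1.** *For the adaptive Lasso, let $\theta_j=\sqrt\lambda$ for all $j$, and let $p,t\to\infty$. Then $\bar V\to2-2/\pi\approx1.36$. The averages over $j$ of the three estimators above converge in probability to*
$$0,\qquad \frac18,\qquad \frac83-\frac{2\sqrt3}{\pi}\approx1.56,$$
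*respectively.*

All three are inconsistent, as is the least-square value $1$. The estimator (3.2) is uniformly consistent.

A faster rate requires changing the statistic. The smoothed bootstrap [11], in its ideal parametric form centered at the least-square fit, replaces $g$ by $g*\phi$.

**Proposition 2.** *For each statistic in Table 1, the variance of $(g*\phi)(Z_j)$ has an unbiased estimator, based on $Z_j$, that is bounded by an absolute constant. The corresponding weighted sum of variances can therefore be estimated with root mean squared error at most $C\|w\|_2$.*

For equal weights this restores the rate $p^{-1/2}$. It is a Gaussian counterpart of unbiased variance estimation for U-statistics of order at most half the sample size [21].

## 6. Summary and Discussion

Under orthogonal design, the variance of a penalized prediction can be estimated uniformly over all signal strengths exactly when no coordinate carries a fixed share of the weight. Theorems 1 and 2 give the attainable accuracy.

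Several limitations should be kept in mind. Errors are measured relative to the least-square variance. The variance describes the spread of $\mathbf a^T\hat{\boldsymbol\theta}$ about its own mean, so an interval for $\mathbf a^T\boldsymbol\theta$ must also allow for shrinkage bias. Our bounds on the remainders in Theorem 2 decrease slowly, so that theorem should not be used as a numerical approximation at moderate $p$.

The lower bounds remain valid if $\sigma$ is unknown. We have not proved upper bounds for unknown $\sigma$, data-driven tuning or correlated designs. The exact constant in Theorem 2(b) also remains open.

## Appendix A: Notations and Proofs

### A.1. Notations

We write $\phi_a$ for the $N(0,a)$ density. The letters $c,C$ denote positive absolute constants. For $T\ge1$, put
$$\beta_T=T^{-m-1}e^{-T^2/4},\qquad \delta=e^{-T^2/2},\qquad s=t/T.$$
The penalized estimators are 2-Lipschitz, so $0\le v\le4$ in all three cases. In Lemmas 2 and 3, remainders refer to $T\to\infty$ and are uniform in $t\ge1$ and in the argument of the function.

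### A.2. Proof of Lemma 1

We use Gaussian interpolation [14, 18]. The bivariate normal density with means $\mu$, unit variances and correlation $\rho\in[0,1)$ is
$$k_\rho(x,y)=\phi_{(1+\rho)/2}\Big(\frac{x+y}2-\mu\Big)\phi_{2(1-\rho)}(x-y).$$
It satisfies $\partial_\rho k_\rho=\partial_x\partial_yk_\rho$. Let $F(\rho)=\iint g(x)g(y)k_\rho(x,y)\,dx\,dy$, so that $v(\mu)=F(1-)-F(0)$.

For the indicator, let $\gamma$ be the measure $g'$. Integration by parts gives
$$v=\int_0^1F'(\rho)\,d\rho,\qquad F'(\rho)=\iint k_\rho\,d\gamma\,d\gamma.$$
For the penalized estimators, let $\gamma=g''$. Then $F'(1-)=(b*\phi)(\mu)$, and
$$v=F'(1-)-\int_0^1\rho F''(\rho)\,d\rho,\qquad F''(\rho)=\iint k_\rho\,d\gamma\,d\gamma .$$

In each case $\gamma$ has an atom of mass $\kappa$ at $t$ and an atom of mass $-\kappa$ at $-t$. Here $\kappa=2$ for the adaptive Lasso and $\kappa=1$ otherwise. Only for the adaptive Lasso does $\gamma$ also have a density, namely $u(x)=-2t^2x^{-3}\mathbf 1\{|x|>t\}$. This function has $\|u\|_1=2$ and total variation $8/t$.

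Since $|\gamma|(\mathbb R)\le6$ and $\int k_\rho\,d\mu\le C(1-\rho)^{-1/2}$, the function $D=v-b*\phi$ is integrable. It is even and continuous because $v$ and $b*\phi$ are. Taking the Fourier transform in $\mu$ gives $\hat D=e^{-\omega^2/4}h$, where
$$h(\omega)=\int_0^1(-\rho)^{m/2-1}e^{-\rho\omega^2/4}\,\Gamma_\rho(\omega)\,d\rho,\tag{A.1}$$
$$\Gamma_\rho(\omega)=\iint e^{-i\omega(x+y)/2}\phi_{2(1-\rho)}(x-y)\,\gamma(dx)\gamma(dy).$$
We have $|\Gamma_0|\le C$ and $|\Gamma_\rho-\Gamma_0|\le C\rho(1-\rho)^{-1/2}$. Therefore $h$ is bounded, and for $\omega\ge1$,
$$h(\omega)=(-1)^{m/2-1}(2/\omega)^m\,\Gamma_0(\omega)+O(\omega^{-m-2}).$$
The atoms contribute $\kappa^2S(\omega)/(2\sqrt\pi)$ to $\Gamma_0$. For each $y$, the function $u(x)\phi_2(x-y)$ has total variation at most $C$. One integration by parts therefore shows that all terms involving $u$ are $O(1/\omega)$. This proves (3.1) with $J=(-1)^{m/2-1}2^{m-1}\kappa^2/\sqrt\pi$, and the bound on $|h|$ follows. ∎

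### A.3. Lemmas

**Lemma 2** (The cutoff function). *For all $T\ge1$,*
$$\|\psi_T\|_\infty\le C\beta_T/\delta,\qquad \|\psi_T*\phi-D\|_\infty\le C\beta_T.$$
*Moreover, let*
$$M_0(\zeta)=\frac{e^{-itT}}{i(\zeta-s)}+\frac{e^{itT}}{i(\zeta+s)}-\frac{2e^{-t^2}}{i\zeta}.$$
*Then*
$$\psi_T(x)=\frac{J\beta_T}{\pi\delta}\Big[\operatorname{Re}\Big\{e^{iTx}M_0\Big(\frac xT-\frac i2\Big)\Big\}+o(1)\Big],\tag{A.2}$$
$$(\psi_T*\phi-D)(x)=\frac{J\beta_T}{\pi}\Big[\operatorname{Re}\Big\{e^{iTx}M_0\Big(\frac xT+\frac i2\Big)\Big\}+o(1)\Big].\tag{A.3}$$

*Proof.* By Fourier inversion,
$$(\psi_T*\phi-D)(x)=-\frac1\pi\int_T^\infty h(\omega)e^{-\omega^2/4}\cos(\omega x)\,d\omega.$$
The two inequalities follow from $|h(\omega)|\le C(1+|\omega|)^{-m}$.

In $\psi_T$, the range $\omega<T/2$ contributes $O(e^{T^2/16})=o(\beta_T/\delta)$. On the remaining range, apply (3.1) and put $\omega=T-u/T$. The factor $(\omega/T)^{-m}e^{(\omega^2-T^2)/4}$ is at most $2^me^{-u/4}$, so it converges to $e^{-u/2}$ in $L^1(du)$. Now (A.2) follows from
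$$S(\omega)e^{i\omega x}=e^{i\omega(x-t)}+e^{i\omega(x+t)}-2e^{-t^2}e^{i\omega x},\qquad \int_0^\infty e^{-u/2-iuy}\,du=\frac1{i(y-i/2)}.$$
For (A.3), put $\omega=T+u/T$. The corresponding factor is dominated by its limit $e^{-u/2}$, and $-\int_0^\infty e^{-u/2+iuy}\,du=1/\{i(y+i/2)\}$. ∎

The next lemma constructs two priors. Each is a hyperbolic secant density concentrated near a grid, and the two grids interlace. The construction uses the Poisson kernel device that underlies Clark measures [8].

**Lemma 3** (Two priors). *For all sufficiently large $T$ there are probability densities $\pi_+$ and $\pi_-$ with the following properties, where $f_\pm=\pi_\pm*\phi$:*

*(a) $\pi_\pm(x)\le3\operatorname{sech}\{\pi(x-t)/T\}$;*

*(b) $\|f_+/f_--1\|_\infty\le C\delta$ and $\int(f_+-f_-)^2/f_-=\{8+o(1)\}\delta^2$;*

*(c) $\int v\,(\pi_+-\pi_-)=2|J|\beta_T\{|A|+o(1)\}$, where*
$$A=1+e^{-2itT}\operatorname{sech}^2(\pi s)-2e^{-t^2}e^{-itT}\operatorname{sech}^2(\pi s/2).$$

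*Proof.* On the strip $0\le\operatorname{Im}\zeta\le1$, define
$$B(\zeta)=\frac{\cosh\pi\zeta}{1-i\sinh\pi\zeta}=i\tanh\frac{\pi(\zeta-i/2)}2,$$
$$G(\zeta)=B(\zeta)\operatorname{sech}\pi\zeta=\frac12\operatorname{sech}^2\frac{\pi(\zeta-i/2)}2 .$$
Both functions are analytic there. We have $|B|\le1$, with equality on both boundary lines, and $G$ decays exponentially. For real $y$, $G(y+i)=\overline{B(y)}\operatorname{sech}\pi y$.

Let $\varrho=1-1/T$. For a phase $\vartheta$ to be chosen, put
$$q(x)=\frac1T\operatorname{sech}\frac{\pi(x-t)}T,\qquad I(x)=e^{i\vartheta+iT(x-t)}B\Big(\frac{x-t}T\Big),$$
$$\tilde\pi_\pm=q\operatorname{Re}\frac{1\pm\varrho I}{1\mp\varrho I}=q+2\operatorname{Re}\sum_{k\ge1}(\pm\varrho)^kqI^k.$$
The function $q$ is a probability density. Since $|I|=1$ on the real line, $0<\tilde\pi_\pm\le2Tq$.

For $k\ge1$, the product $qI^k$ is analytic on $0\le\operatorname{Im}x\le T$ and decays exponentially there. Thus, for $f$ analytic and bounded on this strip,
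$$\int fqI^k=\int f(x+iT)\,(qI^k)(x+iT)\,dx,\qquad |(qI^k)(x+iT)|=\delta^{2k}q(x).\tag{A.4}$$
Taking $f=1$ shows that $\int\tilde\pi_\pm=1+O(\delta^2)$. Let $\pi_\pm$ be the normalized densities. Part (a) follows.

For (b), let $f_0=q*\phi$ and apply (A.4) to $f(x)=\phi(y-x)$. Because
$$\phi(y-x-iT)=\delta^{-1}e^{iT(y-x)}\phi(y-x),$$
the $k$th integral has modulus at most $\delta^{2k-1}f_0(y)$. For $k=1$ it equals
$$\delta\,e^{i\vartheta+iT(y-t)}\int\phi(y-x)\,q(x)\,\overline{B((x-t)/T)}\,dx.$$
On the real line, $|(\log q)'|\le\pi/T$ and $|B'|\le\pi$. It follows that $f_0=q\{1+O(1/T)\}$ and
$$\frac{f_\pm(y)}{f_0(y)}=1\pm\delta U(y)+O(\delta/T),\qquad U(y)=2\operatorname{Re}\big\{e^{i\vartheta+iT(y-t)}\overline{B((y-t)/T)}\big\}.$$
By the Riemann–Lebesgue lemma,
$$\int U^2q=2+2\operatorname{Re}\int e^{2i\vartheta+2iT^2y}\,\overline{B(y)}^{\,2}\operatorname{sech}(\pi y)\,dy=2+o(1).$$
Since $f_+/f_--1=2\delta U+O(\delta/T)$, part (b) follows.

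For (c), the term $b*\phi$ contributes $\int b(f_+-f_-)=O(\delta)$. By Lemma 1, $D$ extends to an entire function with
$$|D(x+iy)|\le\frac1{2\pi}\int|h(\omega)|e^{-\omega^2/4+|\omega y|}\,d\omega\le Ce^{y^2}.$$
By (A.4), the terms with $k\ge2$ contribute $O(\delta^2)$ in total. The normalization contributes the same order. Hence
$$\int v(\pi_+-\pi_-)=4\varrho\operatorname{Re}\int DqI+o(\beta_T).\tag{A.5}$$

The Fourier transform of $\frac12\operatorname{sech}^2(\pi y/2)$ is $2u/(\pi\sinh u)$. A contour shift gives $\hat G(u)=2ue^{u/2}/(\pi\sinh u)$. Also,
$$\widehat{qI}(\omega)=e^{i\vartheta-it\omega}\,\hat G\{T(\omega-T)\}.$$
Apply Parseval's identity, use the evenness of $D$, and substitute $\omega=T+u/T$. This yields
$$\int DqI=\frac{e^{i\vartheta-T^2/4}}{2\pi T}\int h(\omega)e^{-it\omega}e^{-u^2/(4T^2)}\frac{2u}{\pi\sinh u}\,du.$$
The range $|u|>T^2/2$ is negligible because $h$ is bounded. On the remaining range, use (3.1), dominated convergence and
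$$S(\omega)e^{-it\omega}=1+e^{-2itT}e^{-2isu}-2e^{-t^2}e^{-itT}e^{-isu}.$$
Fourier inversion then gives $\int DqI=\frac12J\beta_Te^{i\vartheta}\{A+o(1)\}$. Choose $\vartheta$ so that $Je^{i\vartheta}A=|JA|$, and substitute in (A.5). ∎

### A.4. Proof of Theorem 1

Write $\Lambda=\Lambda(w)$. The $x_j$ are nonincreasing and sum to one. Therefore
$$x_j\le1/j,\qquad w_j\log^{-\nu}(ej)\,x_j^{1/4}=\Lambda x_j.\tag{A.6}$$

*Upper bound.* In (3.2) we have $T_j^2\ge\log(ej)$, so (A.6) gives $w_j\beta_{T_j}\le\Lambda x_j$. By Lemmas 1 and 2, the absolute bias is at most $C\Lambda$. The quantity $\beta_Te^{T^2/2}$ is bounded away from zero on $T\ge1$, so $\|b+\psi_T\|_\infty\le C\beta_Te^{T^2/2}$. The variance is thus at most
$$C\sum_j(\Lambda x_j)^2\,e/x_j\le C\Lambda^2.$$

*Preliminaries for the lower bounds.* Suppose two laws $P_+,P_-$ have total variation distance at most $1/2$, and two numbers $V_+,V_-$ differ by $\Delta$. For any estimator, one of the two events $\{|\widetilde V-V_\pm|\ge\Delta/2\}$ has probability at least $1/4$ under its own law. Hence
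$$\max_\pm\{E_\pm(\widetilde V-V_\pm)^2\}^{1/2}\ge\Delta/4.\tag{A.7}$$
If $e^{itT}=-1$, then $A\ge1$ in Lemma 3. So there is an absolute constant $T_0\ge1$ such that, whenever $T\ge T_0$ and $e^{itT}=-1$,
$$\int v(\pi_+-\pi_-)\ge|J|\beta_T,\qquad \int(f_+-f_-)^2/f_-\le9e^{-T^2}.\tag{A.8}$$
Every closed interval of length $2\pi/t$ contains a solution of $e^{itT}=-1$.

*First lower bound.* Apply (A.8) with some $T\in[T_0,T_0+2\pi]$. By Lemma 3(a),
$$c\le\int v(\pi_+-\pi_-)\le\|v'\|_\infty\int|x-t|(\pi_++\pi_-)\,dx\le C\|v'\|_\infty.$$
Lemma 1 gives $\|v''\|_\infty\le C$. Thus $v'$ has constant sign and $|v'|\ge c$ on some interval $[\mu_0,\mu_0+\eta]$, where $\eta\in(0,1]$ is an absolute constant.

Compare the mean vectors with entries $\mu_0$ and $\mu_0+\eta w_j/\|w\|_2$. They are at Euclidean distance at most one, so the two laws are at total variation distance less than $1/2$. Their targets differ by at least $c\|w\|_2$. By (A.7),
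$$R(w)\ge c\|w\|_2.\tag{A.9}$$

*Second lower bound.* We compare two product priors, as in [5]. Let $\mathcal J=\{j:x_j\ge1/(4j^2)\}$, so that $\sum_{j\in\mathcal J}x_j\ge1/2$. Put $C_0=\max(20,e^{T_0^2})$. For $j\in\mathcal J$, let $\tau_j=\{\log(C_0/x_j)\}^{1/2}$, and choose $T_j'\in[\tau_j,\tau_j+2\pi/t]$ with $e^{itT_j'}=-1$.

For each sign, draw the $\mu_j$ with $j\in\mathcal J$ independently from the corresponding priors of Lemma 3 with $T=T_j'$. Set the other means to zero. By (A.8), the chi-square divergence between the two laws of the data is at most
$$\prod_{j\in\mathcal J}(1+9x_j/20)-1\le e^{9/20}-1<1.$$
Their total variation distance is therefore at most $1/2$.

For $j\in\mathcal J$, we have $\tau_j^2\le\log(4C_0)+2\log j$ and $T_j'^2/4\le\tau_j^2/4+\pi\tau_j/t+\pi^2$. Since $\pi\sqrt2<5$,
$$\beta_{T_j'}\ge c\,e^{-5\sqrt{\log p}/t}\log^{-\nu}(ej)\,x_j^{1/4}.$$
By (A.6) and (A.8), the two prior means of $V_w$ differ by
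$$\Delta\ge c\,e^{-5\sqrt{\log p}/t}\Lambda.$$
Under either prior, $V_w$ has standard deviation at most $2\|w\|_2$. Inequality (A.7) and the triangle inequality give $R(w)\ge\Delta/4-2\|w\|_2$. Combining this with (A.9) yields $R(w)\ge c\Delta$. ∎

### A.5. Proof of Theorem 2

*Lower bounds.* Fix $z'\in(0,z)$ and apply Lemma 3 with $e^{T^2}=2p/z'^2$. Draw the $\mu_j$ independently, either all from $\pi_+$ or all from $\pi_-$. By Lemma 3(a),
$$P\Big\{\max_j|\mu_j-t|>(\log p)^{3/2}\Big\}\le CpT\exp\{-\pi(\log p)^{3/2}/T\}\to0.$$
The following argument therefore applies to the restricted parameter set as well.

Under $f_-$, the variables $Y_j=f_+(Z_j)/f_-(Z_j)-1$ are independent and centered. By Lemma 3(b), they are uniformly $O(p^{-1/2})$ and $pEY_1^2\to4z'^2$. The log likelihood ratio $\sum_j\log(1+Y_j)$ thus converges in law to $N(-2z'^2,4z'^2)$. The smallest sum of the two error probabilities of a test is
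$$E_-\min\Big\{1,\prod_j(1+Y_j)\Big\}\to2\Phi(-z')>\alpha.\tag{A.10}$$

Let $V_\pm=\int v\pi_\pm$. Under the respective priors,
$$\bar V=V_\pm+O_P(p^{-1/2})=V_\pm+o_P(\beta_T).$$
Suppose that (4.1) holds along a subsequence with $2L\le V_+-V_--\eta\beta_T$ for some $\eta>0$. The test comparing $\widetilde V$ with $(V_++V_-)/2$ then has each error probability at most $\alpha/2+o(1)$. This contradicts (A.10). By Lemma 3(c),
$$K_p\ge\sqrt{z'/z}\;|A|-o(1).$$

If $s_0>0$, then $t\to\infty$ and $|A|\ge1-\operatorname{sech}^2(\pi s_0)-o(1)$. If $s_0=0$, then $tT=t\sqrt{\log p}+o(1)$ and $|A|=|S(\sqrt{\log p})|+o(1)$. Letting $z'\uparrow z$ proves all three lower bounds.

*Upper bounds.* Now take $e^{T^2}=2p/z^2$, so that $\delta=z/\sqrt{2p}$. Call the lines $\operatorname{Im}\zeta=\pm1/2$ the edges. By Lemma 2, the values of $M_0$ on the two edges govern the bias and the variance of $\psi_T$. We reduce both by adding an analytic function, as in the classical extremal problems for Hardy spaces [10, Chapter 8]. The useful fact is that
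$$|\coth\{\pi(\zeta-y)/2\}|=1\quad\text{on both edges, for every real }y.$$

*Step 1: the analytic correction.* We construct functions $M_1,M$ and a bounded sequence $K^+$ such that:

1. $M_0-M_1\to0$ uniformly on the edges, and $M_1'$ is uniformly bounded there.
2. $H=M-M_1$ is analytic and uniformly bounded on a fixed strip wider than $|\operatorname{Im}\zeta|\le1/2$.
3. $|M|\le\pi K^+/2$ on the edges.

If $s_0=0$, take
$$M_1(\zeta)=\frac{S(T)}{i\zeta},\qquad M(\zeta)=\frac{\pi S(T)}{2i}\coth\frac{\pi\zeta}2,\qquad K^+=|S(T)|.$$
On the edges $M_0-M_1=O(s)$, and the poles of $M$ and $M_1$ at zero cancel. All three properties hold.

If $s_0>0$, let $M_1$ be the first two terms of $M_0$. Property 1 holds since $t\to\infty$. Fix $s_1\in(0,s_0)$, so that $s\ge s_1$ eventually, and put
$$r=\tanh(\pi s_1/2),\qquad c_+=re^{-itT},\qquad c_-=-re^{itT}.$$
Consider the automorphisms of the unit disc
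$$N_1(W)=\frac{W-r}{1-rW},\qquad N_2(W)=\frac{W+c_+}{1+\bar c_+W}.$$
We have
$$1-|N_2^{-1}(c_-)|^2=\frac{(1-r^2)^2}{|1-\bar c_+c_-|^2}\ge\frac{(1-r^2)^2}{(1+r^2)^2}=1-|N_1(-r)|^2.$$
So $d=N_2^{-1}(c_-)/N_1(-r)$ has modulus at most one. The function $N(W)=N_2\{dN_1(W)\}$ satisfies $N(\pm r)=c_\pm$, and $|N|\le1$ on the unit disc. It is analytic and bounded on a larger disc, whose radius and bound depend only on $r$. Define
$$M(\zeta)=\frac{\pi\tanh(\pi s)}{2ir}\coth\frac{\pi(\zeta-s)}2\,\coth\frac{\pi(\zeta+s)}2\;N\Big(\tanh\frac{\pi s_1\zeta}{2s}\Big).$$

For $|y|<\pi/2$ we have $|\tanh(x+iy)|\le\max(1,|\tan y|)$. This gives property 3 with $K^+=\tanh(\pi s)/r$. It also shows that, on a slightly wider strip depending only on $s_1$, the only poles of $M$ are at $\pm s$. The residues there are $e^{\mp itT}/i$, the same as those of $M_1$, so $H$ is analytic. Both $M$ and $M_1$ are uniformly bounded outside discs of radius $\min(s_1,1)/4$ about the poles. The maximum principle bounds $H$ inside these discs, which proves property 2.

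*Step 2: the estimator.* Put
$$\psi(x)=b(x)+\psi_T(x)+\frac{J\beta_T}{\pi\delta}\operatorname{Re}\Big\{e^{iTx}H\Big(\frac xT-\frac i2\Big)\Big\},\qquad \widehat V=\frac1p\sum_{j=1}^p\psi(Z_j).$$
For $Z=\mu+\xi$, a contour shift by $iT$ gives
$$E\Big\{e^{iTZ}H\Big(\frac ZT-\frac i2\Big)\Big\}=\delta\,e^{iT\mu}\,E\,H\Big(\frac{\mu+\xi}T+\frac i2\Big).$$
By property 2 and Cauchy's estimate, $H'$ is uniformly bounded on the edges. The last expectation is therefore $H(\mu/T+i/2)+O(1/T)$. Combining this with (A.3) and properties 1 and 3,
$$\sup_\mu|E\psi(Z)-v(\mu)|\le\tfrac12|J|\beta_T\{K^++o(1)\}.\tag{A.11}$$

Since $b$ is bounded and $\beta_T/\delta\to\infty$, (A.2) gives
$$\psi(x)=\frac{J\beta_T}{\pi\delta}\Big[\operatorname{Re}\Big\{e^{iTx}M\Big(\frac xT-\frac i2\Big)\Big\}+o(1)\Big]$$
uniformly in $x$. The derivative $M'$ is uniformly bounded on the edges. We may therefore replace $M(Z/T-i/2)$ by $M(\mu/T-i/2)$, with an error of $O(1/T)$ in $L^2$. For any complex number $a$,
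$$E\{\operatorname{Re}(ae^{iTZ})\}^2\le\tfrac12|a|^2(1+e^{-2T^2}).$$
Using $\delta=z/\sqrt{2p}$, we obtain
$$\sup_{\boldsymbol\mu}\,z\{\operatorname{Var}\widehat V\}^{1/2}\le\tfrac12|J|\beta_T\{K^++o(1)\}.\tag{A.12}$$

*Step 3: coverage.* The variable $(\widehat V-E\widehat V)/\beta_T$ is a sum of independent centered terms that are uniformly $O(p^{-1/2})$. Take any sequence of mean vectors, and any subsequence along which $K^+$ and the variance of this sum converge. Along it, Lindeberg's theorem gives a normal limit, possibly degenerate.

Fix $\eta>0$ and let $L=|J|\beta_T(K^++\eta)$. By (A.11) and (A.12), both suprema in (4.1) have limit superior strictly below $\alpha/2$. Hence $K_p\le K^++o(1)$.

If $s_0=0$, this is the upper bound in (c). If $s_0>0$, let $s_1\uparrow s_0$ and use
$$\tanh(\pi s_0)\coth(\pi s_0/2)=1+\operatorname{sech}(\pi s_0),$$
which equals one at $s_0=\infty$. This proves (a) and (b). ∎

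### A.6. Proofs of Propositions 1 and 2

*Proposition 1.* As $t\to\infty$, we have $g(t+x)\to2x_+$ and $|g(t+x)|\le2|x|$. Hence $v(t+x)\to4\operatorname{Var}(x+\xi)_+$, and in particular $v(t)\to2-2/\pi$.

Each of the three estimators is an average of bounded independent terms, so it suffices to find the limit of its mean. With $Z=t+\xi$, the two sandwich terms converge to $0$ and $\frac14\mathbf 1\{\xi>0\}$. Their means tend to $0$ and $1/8$. For the bootstrap, let $\xi,\xi',\xi''$ be independent standard normal variables. Then
$$Ev(Z)\to4E(\xi+\xi')_+^2-4E\{(\xi+\xi')_+(\xi+\xi'')_+\}=4-4\Big(\frac13+\frac{\sqrt3}{2\pi}\Big).$$
The last step uses the formula $E(X_+Y_+)=\{\sin a+(\pi-a)\cos a\}/(2\pi)$ for standard normal $X,Y$ with correlation $\cos a$ [6], applied with $a=\pi/3$. ∎

*Proposition 2.* Repeat Section A.2 with $g*\phi$ in place of $g$. The corresponding $b$ is still bounded by $4$. Move the convolutions from $\gamma$ to $k_\rho$. This replaces $k_\rho$ by the normal density with variances $2$ and covariance $\rho$, namely
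$$\phi_{(2+\rho)/2}\Big(\frac{x+y}2-\mu\Big)\phi_{2(2-\rho)}(x-y).$$
The remainder now has Fourier transform $e^{-\omega^2/2}h_*(\omega)$, where
$$|h_*(\omega)|\le C\int_0^1\rho^{m/2-1}e^{-\rho\omega^2/4}\,d\rho\le C(1+|\omega|)^{-m}.$$
Since $m\ge2$, the function $b(x)+(2\pi)^{-1}\int h_*(\omega)e^{i\omega x}\,d\omega$ is bounded by an absolute constant. By Fourier inversion it is unbiased for the variance. The bound for the weighted sum follows from independence. ∎
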